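\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ec}{E^{\mathrm{cert}}}
\newcommand{\kl}{\mathrm{kl}}

\title{Limits of Pathwise Information Certificates\\ for Decentralized Sensing with Noisy Binary Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent fixed-horizon certificate bounds the error of a decentralized sensing policy through the Chernoff information that its queries accumulate against the hardest competitor. If this information grows at rate $\gamma$ outside an event of probability $e^{-\kappa t}$, the certified error exponent is $\min\{\gamma,\kappa\}$. For binary symmetric sensors and a fixed set of $M$ hypotheses, we determine how large any policy can make this exponent, up to terms that vanish as the hypothesis set grows. Let $C$ be the total Chernoff information of the sensors, and suppose that the pooling matrix is doubly stochastic. For $0<\kappa<C$, the optimal trade-off is $\kappa+2\gamma=C$ with ordered thresholds and $\kappa+2\gamma=2C$ with unrestricted queries. The best certifiable exponents are $C/3$ and $2C/3$. For half-space queries on a grid with any finite spanning set of normals, the best exponent is given by a matrix game. It is $C/(2d+1)$ for axial cuts in dimension $d$, and $3C/11$ in the plane when diagonal cuts are added. The formulas extend to all primitive pooling matrices. The converses allow a central controller, while the matching policies only require agents to relay their responses. Finally, with doubly stochastic pooling, the certificate recovers at least one ninth of the true worst-case error exponent of every policy, and the constant nine is sharp.
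\end{abstract}

\section{Introduction}\label{sec:intro}

An adaptive sensing network decides what to measure on the basis of noisy answers. The amount of useful evidence that it collects is therefore random. A run of misleading answers does two kinds of damage: it distorts the beliefs, and it sends later queries to the wrong place.

\citet{tsi26} separates these effects. His finite-time theorem bounds the error of any history-dependent policy by two terms. One is the probability that the realized queries carry too little information against some competitor. The other is exponentially small in the amount of information demanded. Growth at rate $\gamma$ with lower-tail exponent $\kappa$ thus certifies the exponent $\min\{\gamma,\kappa\}$. That paper verifies the condition for deterministic exploration cycles, whose rate is of order $1/M$ for $M$ ordered targets. Its simulations show much faster growth under adaptive policies. It does not determine which pairs $(\gamma,\kappa)$ are possible, or how much of the true exponent the certificate can miss.

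We answer these questions. The main obstruction is simple. With probability about $e^{-Cn}$, the first $n$ rounds of answers look like fair coins, and those rounds are spent without knowledge of the target. We show that, for the query libraries in Table~\ref{tab:limits}, this obstruction alone determines the best certifiable exponent on large hypothesis sets. The resulting fractions of $C$ do not depend on the noise levels.

\begin{table}[h]
\centering
\caption{\textbf{Certifiable exponents with doubly stochastic pooling.} The middle column is the best guarantee from the exploration cycles of \citet[Proposition~3]{tsi26}, with every round spent exploring. The last column is the optimum over all policies, in the limit of large $M$ or large grid side $S$.}
\label{tab:limits}
\smallskip
\begin{tabular}{lcc}
\toprule
Query library & Exploration cycles & Optimum (this work)\\
\midrule
Ordered thresholds & $C/(M-1)$ & $C/3$\\
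Axial cuts of $[S]^d$ & $O(C/S)$ & $C/(2d+1)$\\
Axial and diagonal cuts of $[S]^2$ & $O(C/S)$ & $3C/11$\\
Unrestricted binary queries & $(\tfrac12+o(1))\,C$ & $2C/3$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
All results concern binary symmetric sensors, with the hypothesis set fixed as the horizon grows.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Information growth versus its lower tail.} For thresholds and for unrestricted queries, we find the optimal trade-off between $\gamma$ and $\kappa<C$ up to a factor $1+O(1/M)$. One policy per library attains the whole line without knowing the horizon (Theorem~\ref{thm:tradeoff}).
\item \textbf{Half-space libraries.} For every finite spanning set of normals, we find the best certifiable exponent on $[S]^d$ up to $O(C/S)$. The policy here uses the horizon (Theorem~\ref{thm:halfspace}).
\item \textbf{A sharp converse for each policy.} With doubly stochastic pooling, the true worst-case exponent is at most nine times the certified one. No smaller constant works for all noise levels (Theorem~\ref{thm:nine}).
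\item \textbf{A partition lemma.} The unrestricted case rests on a combinatorial fact. The vertices of any finite loopless weighted digraph can be split into two parts so that each part sends at least half of its outgoing weight to the other (Lemma~\ref{lem:partition}).
\end{enumerate}

\section{Related Work}\label{sec:related}

\paragraph{Noisy search and controlled sensing.}
The final error probability of noisy search has been studied since \citet{ber64} and \citet{bz74}. For general fixed-horizon controlled sensing, \citet{nav13} bound the optimal error exponent and \citet{vij25} characterizes it by a differential game. These results do not give the law of the query counts, which is what the certificate uses. The closest result on counts that we know is due to \citet[Lemma~1.6 of the arXiv version]{gp24}. In a more general monotone noise model, they show that a Bayesian searcher visits good intervals in a prescribed small fraction of its rounds, with an unspecified constant in the confidence term. We need the sharp constant, and we need a count against every competitor separately.

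\paragraph{Learning over networks.}
For fixed observation laws, \citet{hw24} and \citet{csms26} quantify the loss caused by decentralized decisions. The adaptive model, the information process and the certificate studied here are those of \citet{tsi26}. The converse in that paper concerns expected pairwise information and does not restrict its lower tail.

\paragraph{Techniques.}
Our policies use the approachability method of \citet{bla56}, implemented with exponential weights. \citet{vij25} applied approachability to the final error exponent in active testing. We handle communication delay by the interleaving device of \citet{wo02}. The converse uses a change of measure of the usual sphere-packing kind. Lemma~\ref{lem:partition} resembles judicious partition problems \citep{lls13}, but compares each directed cut with the weight inside one part. Its proof borrows the recursion for poorman bidding games from \citet{llpsu99}; see also \citet{ahi18}.

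\section{Model and Certified Exponent}\label{sec:model}

There are $M$ hypotheses, $N$ agents and a library $\cQ$ of queries $q:[M]\to\{0,1\}$. In round $\tau=0,1,\dots$, agent $j$ asks $q_{j,\tau}\in\cQ$. Under the law $\Prob_m$, it receives $q_{j,\tau}(m)$ flipped with probability $\eps_j\in(0,\frac12)$, independently across agents and rounds. Agents start from a common full-support prior $\pi_0$. Each round they make a Bayes update and then average log-beliefs with a primitive row-stochastic matrix $A$, whose stationary distribution is $v$. We fix an agent $i$, and write $\mu_{i,t}$ for its belief and $\widehat m_{i,t}$ for its MAP estimate after $t$ rounds.

\paragraph{Policies.}
A \emph{policy} chooses queries from past data and independent randomness. A \emph{strategy} specifies a policy for each horizon. Our converses allow every query to depend on the past of the whole network. In our constructions, agents relay their binary responses along the graph of $A$. The responses of round $\tau$ are then known everywhere at the start of round $\tau+D$, where $D$ is the diameter ($D=1$ if $N=1$). We call a policy that needs only this information \emph{decentralized}. The belief update is never changed.

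\paragraph{Realized information.}
Put $b_j=\log\frac{1-\eps_j}{\eps_j}$ and
\[
\J_j(\alpha)=-\log\bigl[(1-\eps_j)^{1-\alpha}\eps_j^\alpha+\eps_j^{1-\alpha}(1-\eps_j)^\alpha\bigr].
\]
This function is concave, symmetric about $\frac12$, and zero at $0$ and $1$. For $s\in\cS=(0,1/\max_jv_j]$, define
\[
\Info_t(m,m';s)=\sum_{\tau<t}\sum_j\J_j(sv_j)\1\{q_{j,\tau}(m)\ne q_{j,\tau}(m')\},
\qquad
H_t(m;s)=\min_{m'\ne m}\Info_t(m,m';s).
\]
The network enters our exponents through
\[
C=\sum_j\J_j(\tfrac12),\qquad W(s)=\sum_j\J_j(sv_j),\qquad W=\max_{s\in\cS}W(s).
\]
We have $0<W\le C$. If $A$ is doubly stochastic, then $W=C$, attained at $s=N/2$.

\paragraph{The certificate.}
Theorem~1 of \citet{tsi26} states that, for every policy, every $s\in\cS$ and all deterministic levels $a_{m'}\ge0$,
\begin{equation}\label{eq:cert}
\Prob_m(\widehat m_{i,t}\ne m)\le B_t(m;s,a):=\sum_{m'\ne m}\left[\Prob_m\bigl(\Info_t(m,m';s)<a_{m'}\bigr)+\Bigl(\frac{\pi_0(m')}{\pi_0(m)}\Bigr)^{s}e^{s\Delta_i-a_{m'}}\right].
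\end{equation}
Here $\Delta_i=\sum_{k\ge1}\sum_j|(A^k)_{ij}-v_j|\,b_j<\infty$. We optimize the free parameters and set $B_t=\inf_s\max_m\inf_aB_t(m;s,a)$. The true, certified and lower-tail exponents of a strategy are
\begin{gather*}
E=\liminf_{t\to\infty}-\tfrac1t\log\max_m\Prob_m(\widehat m_{i,t}\ne m),
\qquad
\Ec=\liminf_{t\to\infty}-\tfrac1t\log B_t,\\
\kappa_s(\gamma)=\liminf_{t\to\infty}-\tfrac1t\log\max_m\Prob_m\bigl(H_t(m;s)<\gamma t\bigr).
\end{gather*}
Inequality \eqref{eq:cert} and the choice $a_{m'}=\gamma t$ give
\begin{equation}\label{eq:min}
E\ge\Ec\ge\min\{\gamma,\kappa_s(\gamma)\}\qquad(\gamma\ge0,\ s\in\cS).
\end{equation}
Let $E^\star(\cQ)$ be the supremum of $\Ec$ over decentralized strategies. All our upper bounds on $E^\star(\cQ)$ also hold for centralized strategies.

\section{Limits of Certification from Realized Information}\label{sec:theory}

\subsection{Growth rate versus lower-tail reliability}

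Ordered thresholds are the queries $q_k(m)=\1\{m\le k\}$ for $1\le k<M$. The unrestricted library contains every binary query.

\begin{theorem}[Growth--reliability trade-off]\label{thm:tradeoff}
Let $M\ge5$. Set $(g,K)=(\frac12,\lfloor\frac{M-1}2\rfloor)$ for ordered thresholds and $(g,K)=(1,M-1)$ for unrestricted queries. In parts (a) and (b), $s$ is any point of $\cS$ with $W(s)>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is a deterministic decentralized policy, independent of $t$, $s$ and $\gamma$, such that for all $m$, $t$ and $\gamma\ge0$,
\[
\Prob_m\bigl(H_t(m;s)<\gamma t\bigr)\le\exp\Bigl[-2C\Bigl(g-\frac{\gamma}{W(s)}\Bigr)t+c\sqrt t\Bigr],
\]
where $c=2\bigl(3C+\sum_jb_j\bigr)\sqrt{D\log(2M^2)}$.
\item If $0\le g-\gamma/W(s)<\frac{K-1}{2K}$, then every strategy has
\[
\kappa_s(\gamma)\le\frac K{K-1}\cdot2C\Bigl(g-\frac{\gamma}{W(s)}\Bigr).
\]
\item The best certifiable exponent satisfies
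\[
\frac{2gCW}{2C+W}\le E^\star(\cQ)\le\frac{2gCW}{2C+(1-1/K)W}.
\]
\end{enumerate}
\end{theorem}

A controller that knew the target could separate it from each competitor in a fraction $g$ of the rounds. The theorem gives the cost of not knowing it. To obtain the tail exponent $\kappa$, that fraction must be lowered by about $\kappa/(2C)$. Mixing and delay affect only the sublinear term.

\paragraph{Proof idea.}
For the converse, replace the first $n$ rounds of responses by fair coins. Some target is then served no better than under a fixed schedule, and under that target such responses have probability $e^{-Cn-O(\sqrt n)}$. Section~\ref{sec:policies} constructs the matching policies. All proofs are in Appendix~\ref{app:proofs}.

\begin{corollary}[A gap that no policy closes]\label{cor:gap}
Let $A$ be doubly stochastic, and use ordered thresholds with $M\ge5$. The policy constructed for Theorem~\ref{thm:tradeoff}(a) has true exponent $E\ge C/2$. No strategy has $\Ec>C/(3-1/K)$.
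\end{corollary}

\subsection{Half-space libraries}

Let the hypotheses be the points of $[S]^d$. Fix nonzero normals $w_1,\dots,w_L$ that span $\mathbb R^d$, and let $\cQ$ consist of the queries $\1\{\langle w_k,m\rangle\le\vartheta\}$ with $k\in[L]$ and $\vartheta\in\mathbb R$. Define
\begin{equation}\label{eq:delta}
\delta=\max_{\lambda}\ \min_{u\in\mathbb Z^d\setminus\{0\}}\ \sum_{k=1}^L\lambda_k\1\{\langle w_k,u\rangle\ne0\},
\end{equation}
where $\lambda$ ranges over probability vectors on $[L]$. Only finitely many indicator patterns occur, so $\delta$ is the value of a finite matrix game. It is positive because the normals span.

\begin{theorem}[Half-space queries on a grid]\label{thm:halfspace}
For every $S\ge2$,
\[
E^\star(\cQ)\ge\frac{\delta CW}{2C+\delta W}.
\]
As $S\to\infty$, $E^\star(\cQ)$ exceeds this bound by at most $O(C/S)$, with a constant that depends only on the normals.
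\end{theorem}

For axial cuts the minimum in \eqref{eq:delta} is $\min_k\lambda_k$, so $\delta=1/d$. For $L\ge2$ pairwise nonparallel integer normals in the plane it is $1-\max_k\lambda_k$, so $\delta=1-1/L$. With $W=C$, these give $C/(2d+1)$ and $(L-1)C/(3L-1)$. The spatial library of \citet{tsi26} has $L=4$.

\paragraph{Proof idea.}
We first run a separate threshold search in each direction, dividing the time according to $\lambda$. The searches together identify the target. The remaining rounds fill the gaps in the counts around it. The gaps in different directions are independent, so a single reserve of rounds covers all of them.

\subsection{A converse for each policy}

The next result applies to a given strategy, whether or not it was designed with the certificate in mind.

\begin{theorem}[The certificate loses at most a factor of nine]\label{thm:nine}
Let $A$ be doubly stochastic. For every library and every strategy,
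\[
\Ec\le E\le9\,\Ec.
\]
For every $\rho<9$, there are a noise level, a library and a strategy with $N=1$, $M=2$ and $E>\rho\,\Ec$.
\end{theorem}

The proof shows that $\kappa_{N/2}(E/9)\ge E/9$. In this setting, therefore, the lower-tail hypothesis of \citet[Corollary~1]{tsi26} is necessary as well as sufficient for exponential learning under all targets.

\section{Policies That Attain the Limits}\label{sec:policies}

Let $\Q$ be the law of the transcript when every response is an independent fair coin. On the first $t$ rounds, $d\Prob_m/d\Q=e^{\Lambda_t(m)}$, where
\begin{equation}\label{eq:Lambda}
\Lambda_t(m)=-Ct+\tfrac12\sum_{\tau<t}\sum_jb_j\,\xi_{j,\tau}(m).
\end{equation}
Here $\xi_{j,\tau}(m)=1$ if the response equals $q_{j,\tau}(m)$, and $\xi_{j,\tau}(m)=-1$ otherwise. For fixed $m$, these signs are independent and uniform under $\Q$.

In our policies all agents ask the same query $q_\tau$. An \emph{expert} $e$ consists of a probability vector $\rho_e$ on $[M]$ and a charge $r_e:\cQ\to[-1,2]$. Its score is
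\[
Z_t(e)=\langle\rho_e,\Lambda_t\rangle+C\sum_{\tau<t}r_e(q_\tau).
\]
The charges will be chosen so that a high score indicates a hypothesis that is plausible and has been neglected. Write $\sigma_q=2q-1\in\{\pm1\}^M$.

\begin{lemma}[From a one-round inequality to a policy]\label{lem:experts}
Let $\cE$ be a finite set of experts. Suppose that for every probability vector $x$ on $\cE$, some $q\in\cQ$ satisfies
\begin{equation}\label{eq:star}
\sum_ex_er_e(q)+\Bigl|\sum_ex_e\langle\rho_e,\sigma_q\rangle\Bigr|\le1.
\end{equation}
Then one deterministic decentralized policy satisfies, for all $t$,
\[
\E_\Q\exp\Bigl(\max_eZ_t(e)\Bigr)\le\exp\Bigl(2\bigl(3C+\textstyle\sum_jb_j\bigr)\sqrt{Dt\log|\cE|}\Bigr).
\]
\end{lemma}

We use two kinds of experts, indexed by distinct hypotheses $m$ and $m'$.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item The \emph{competitor expert} $(m,m')$ has $\rho$ equal to the point mass at $m$, and $r(q)=2g-2\cdot\1\{q(m)\ne q(m')\}$.
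\item The \emph{pair expert} $\{m,m'\}$ has $\rho$ uniform on $\{m,m'\}$, and $r\equiv\frac12$.
\end{itemize}

\begin{lemma}[Thresholds]\label{lem:threshold}
For ordered thresholds with $M\ge2$ and $g=\frac12$, condition \eqref{eq:star} holds for the set of all competitor experts and all pair experts.
\end{lemma}

For unrestricted queries we use only competitor experts, with $g=1$. Their charge is $1+\sigma_q(m)\sigma_q(m')$, so \eqref{eq:star} becomes the following statement.

\begin{lemma}[Partition lemma]\label{lem:partition}
Let $x_{mm'}\ge0$ for distinct $m,m'\in[M]$, and let $p_m=\sum_{m'\ne m}x_{mm'}$. There is $\sigma\in\{\pm1\}^M$ with
\[
\sum_{m\ne m'}x_{mm'}\sigma_m\sigma_{m'}+\Bigl|\sum_mp_m\sigma_m\Bigr|\le0.
\]
\end{lemma}

Write $x(+,-)$ for the weight of the arcs from the positive part to the negative part, and likewise for other signs. The two choices of sign in the absolute value give $x(+,+)\le x(-,+)$ and $x(-,-)\le x(+,-)$. Applying this to the reversed digraph gives the form stated in the introduction.

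\section{Numerical Consequences}\label{sec:numbers}

We evaluate the bounds at the homogeneous parameters simulated by \citet{tsi26}, namely $N=10$ and $\eps_j=\frac14$. With doubly stochastic pooling, $W=C\approx1.438$.

\paragraph{Ordered thresholds.}
For $M=32$, Theorem~\ref{thm:tradeoff} gives $0.479\le E^\star\le0.491$. Exploration cycles certify about $0.046$ even if they occupy every round. The reported worst-competitor score of posterior bisection on the complete graph is $0.6758$. By Theorem~\ref{thm:tradeoff}(b), every strategy has $\kappa_{N/2}(0.6758)<0.094$. No analysis based on \eqref{eq:cert} can turn that score into an exponent valid for all targets.

\paragraph{Spatial queries.}
For the $42$ axial and diagonal cuts of the $8\times8$ grid, Theorem~\ref{thm:halfspace} gives $E^\star\ge0.392$. The cycle through the $14$ axial cuts certifies about $0.103$.

\section{Limitations}\label{sec:limitations}
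We assume known binary symmetric noise and a fixed graph. Exponents are worst-case over targets, and the horizon grows before the hypothesis set does. At finite $M$ or $S$, the stated gaps remain. The policies relay responses in addition to beliefs, and their $O(\sqrt t)$ terms can dominate at short horizons. The unrestricted policy is not claimed to be computationally efficient. For half-space libraries we use the horizon, and we do not determine the whole $(\gamma,\kappa)$ curve. Our limits concern the fixed-horizon certificate \eqref{eq:cert}. They do not apply to error bounds that make other use of the responses.

\section{Conclusion}
Fast growth of realized information and a light lower tail cannot both be maximized. For thresholds, grid half-spaces and unrestricted queries, this conflict gives explicit limits on the certifiable exponent, and decentralized policies attain them on large hypothesis sets. With doubly stochastic pooling, the certificate can fall short of the true exponent, but never by more than a factor of nine.

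\appendix
\section{Complete Proofs}\label{app:proofs}

\subsection{A general converse}

\begin{lemma}\label{lem:converse}
Let $\nu$ be a distribution on ordered pairs $(m,m')$ of distinct hypotheses, and let $0\le g_1<g_0\le1$. Suppose that, for every $q\in\cQ$ and every $m$ of positive marginal probability,
\[
\nu\bigl(q(m)\ne q(m')\mid m\bigr)\le g_0,\qquad\nu\bigl(q(m)\ne q(m')\bigr)\le g_1.
\]
Then every strategy, including a centralized one, satisfies
\begin{align}
\kappa_s(\gamma)&\le C\,\frac{g_0-\gamma/W(s)}{g_0-g_1}\quad\text{whenever }g_1W(s)<\gamma\le g_0W(s),\label{eq:conv1}\\
\Ec&\le\frac{g_0CW}{C+(g_0-g_1)W}.\label{eq:conv2}
\end{align}
\end{lemma}

\begin{proof}
Fix a policy, $s\in\cS$ and $1\le n\le t$. For $m$ of positive marginal probability, define
\[
G_m=\Bigl\{\sum_{m'}\nu(m'\mid m)\,\Info_n(m,m';s)\le g_1W(s)n\Bigr\}.
\]
This event depends only on the first $n$ rounds. On every path, the $\nu$-average of $\Info_n$ is at most $g_1W(s)n$. Hence the events $G_m$ cover the sample space, and $\Q(G_m)\ge1/M$ for some $m$.

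Put $V=\frac12\sum_jb_j^2$. By \eqref{eq:Lambda} and Hoeffding's inequality,
\[
\Q\Bigl(\Lambda_n(m)<-Cn-\sqrt{Vn\log(2M)}\Bigr)\le\frac1{2M}.
\]
Therefore $\Prob_m(G_m)=\E_\Q[e^{\Lambda_n(m)}\1_{G_m}]\ge\frac1{2M}e^{-Cn-\sqrt{Vn\log(2M)}}$. Each later round adds at most $g_0W(s)$ to the average that defines $G_m$. Since a minimum is at most an average,
\begin{equation}\label{eq:jam}
\Prob_m\Bigl(H_t(m;s)\le W(s)\bigl[g_0t-(g_0-g_1)n\bigr]\Bigr)\ge\frac1{2M}\,e^{-Cn-\sqrt{Vn\log(2M)}}.
\end{equation}

For \eqref{eq:conv1}, put $\theta=(g_0-\gamma/W(s))/(g_0-g_1)\in[0,1)$ and $n=\lfloor\theta t\rfloor+1\le t$. The level in \eqref{eq:jam} is strictly below $\gamma t$, so $\kappa_s(\gamma)\le C\theta$.

For \eqref{eq:conv2}, we first observe that for all $h$, $m$, $s$ and $a$,
\begin{equation}\label{eq:dichotomy}
B_t(m;s,a)\ge\min\Bigl\{\Prob_m\bigl(H_t(m;s)\le h\bigr),\ \bigl(\min_{m'}\pi_0(m')\bigr)^Ne^{-h}\Bigr\}.
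\end{equation}
If every $a_{m'}$ exceeds $h$, the probabilities in \eqref{eq:cert} sum to at least the first quantity. Otherwise one exponential term is at least the second quantity, because $s\le N$ and $\Delta_i\ge0$.

Now take $\theta=g_0W/(C+(g_0-g_1)W)$, which is at most $1$ because $g_1W\le C$. Let $n=\lceil\theta t\rceil$. For every $s$, the level in \eqref{eq:jam} is at most
\[
h:=W\bigl[g_0-(g_0-g_1)\theta\bigr]t=C\theta t.
\]
The bounds \eqref{eq:jam} and \eqref{eq:dichotomy} are uniform in $s$ and $a$. They give $B_t\ge e^{-C\theta t-O(\sqrt t)}$, which is \eqref{eq:conv2}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:experts}}

We use the following consequence of \citet[Theorem~2.3]{cbl06}. Exponential weights with a decreasing learning rate chooses a probability vector on $\cE$ as a deterministic function of the previous gain vectors. For every sequence of gains in $[0,1]^\cE$ and every $n\ge1$, its regret after $n$ steps is at most
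\[
\sqrt{2n\log|\cE|}+\sqrt{\tfrac18\log|\cE|}\le2\sqrt{n\log|\cE|}.
\]

The gains $z_\tau(e)=Z_{\tau+1}(e)-Z_\tau(e)$ lie in a fixed interval of length $3C+\sum_jb_j$. Run one copy of the algorithm, on rescaled gains, for each residue class of rounds modulo $D$. Let $x_\tau$ be the vector proposed for round $\tau$. It depends only on rounds up to $\tau-D$, so every agent can compute it. All agents ask the first query $q_\tau$, in a fixed ordering of $\cQ$, that satisfies \eqref{eq:star} for $x_\tau$. Adding the $D$ regret bounds and using Cauchy--Schwarz gives, on every path,
\begin{equation}\label{eq:regret}
\max_eZ_t(e)\le\sum_{\tau<t}\langle x_\tau,z_\tau\rangle+2\Bigl(3C+\sum_jb_j\Bigr)\sqrt{Dt\log|\cE|}.
\end{equation}

Fix $\tau$. Let $\alpha$ be the mass that $\sum_ex_{\tau,e}\rho_e$ gives to $\{m:q_\tau(m)=1\}$. The absolute value in \eqref{eq:star} equals $|2\alpha-1|$. The response of agent $j$ contributes to $e^{\langle x_\tau,z_\tau\rangle}$ one of the two factors
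\[
2(1-\eps_j)^\alpha\eps_j^{1-\alpha}\qquad\text{or}\qquad2\eps_j^\alpha(1-\eps_j)^{1-\alpha}.
\]
They are equally likely under $\Q$, and their mean is $e^{-\J_j(\alpha)}$. By concavity and symmetry, $\J_j(\alpha)\ge(1-|2\alpha-1|)\J_j(\frac12)$. Consequently,
\[
\E_\Q\bigl[e^{\langle x_\tau,z_\tau\rangle}\mid\text{rounds before }\tau\bigr]
\le\exp\Bigl[C\Bigl(|2\alpha-1|-1+\sum_ex_{\tau,e}r_e(q_\tau)\Bigr)\Bigr]\le1.
\]
Thus $\E_\Q\exp\sum_{\tau<t}\langle x_\tau,z_\tau\rangle\le1$, and \eqref{eq:regret} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:threshold}}

Fix $x$. Let $\zeta\in[0,1]$ be the total weight of the pair experts, and put $p=\sum_ex_e\rho_e$ and $F_k=p_1+\dots+p_k$. Write
\[
p_m=p_m^-+p_m^0+p_m^+.
\]
Here $p_m^-$ and $p_m^+$ are the weights of the competitor experts $(m,m')$ with $m'<m$ and $m'>m$, and $p_m^0$ comes from the pair experts. Then $p_m^0\le\zeta/2$ and $p_1^-=p_M^+=0$.

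The threshold $q_k$ separates competitor experts of total weight at least $p_k^++p_{k+1}^-$. For this query, the left side of \eqref{eq:star} is at most
\[
1-\tfrac\zeta2-2(p_k^++p_{k+1}^-)+|2F_k-1|.
\]
It therefore suffices that $\frac12$ belong to one of the intervals
\[
\bigl[F_k-p_k^+-\tfrac\zeta4,\ F_k+p_{k+1}^-+\tfrac\zeta4\bigr],\qquad k=1,\dots,M-1.
\]
The left end of interval $k+1$ minus the right end of interval $k$ equals $p_{k+1}^0-\zeta/2\le0$, so there are no gaps. The first interval starts at $p_1^0-\zeta/4\le\frac14$. The last ends at $1-p_M^0+\zeta/4\ge\frac34$. Hence one of them contains $\frac12$. \qed

\subsection{Proof of Lemma~\ref{lem:partition}}

Relabel so that $p_1\ge\dots\ge p_M$. We construct random signs for which the inequality holds in expectation.

\paragraph{Construction.}
On the triangle $0\le b\le a\le1$, the map $T(a,b)=a/(1+a-b)$ takes values in $[0,1]$ and has nonnegative partial derivatives. Define functions on $\mathbb R$ by
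\[
f_M(y)=\1\{y\ge0\},\qquad f_{k-1}(y)=T\bigl(f_k(y+p_k),f_k(y-p_k)\bigr).
\]
This is the poorman recursion of \citet{llpsu99}. By backward induction, every $f_k$ is well defined, nondecreasing and $[0,1]$-valued.

Put $U_k=\sum_{l\le k}p_l\sigma_l$ and $X_k=f_k(U_k)$, with $U_0=0$. Draw the signs in order, taking $\sigma_k=-1$ with conditional probability $X_{k-1}$ and $\sigma_k=+1$ otherwise.

Condition on $\sigma_1,\dots,\sigma_{k-1}$, and write $X=X_{k-1}$ and $X^\pm=f_k(U_{k-1}\pm p_k)$. The identity $X(1+X^+-X^-)=X^+$ can be rearranged in two ways:
\begin{equation}\label{eq:two}
(1-X)X^++XX^-=X,\qquad(1-X)X^+=X(1-X^-).
\end{equation}

\paragraph{Correlations.}
The first identity says that $(X_k)$ is a martingale. Let $\chi=2X_M-1$, so that $\chi U_M=|U_M|$. For $0\le k<M$,
\[
\E[\chi\mid\sigma_1,\dots,\sigma_k]=2X_k-1=-\E[\sigma_{k+1}\mid\sigma_1,\dots,\sigma_k].
\]
Put $\psi_k=\E[\sigma_k\chi]$. For $k<l$, conditioning on the first $l-1$ signs gives
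\begin{equation}\label{eq:corr}
\E[\sigma_k\sigma_l]=-\psi_k.
\end{equation}

\paragraph{Monotonicity.}
Let $k<M$ and condition on the first $k-1$ signs. The outcomes $(\sigma_k,\sigma_{k+1})=(+1,-1)$ and $(-1,+1)$ have probabilities $(1-X)X^+$ and $X(1-X^-)$. These are equal by the second identity in \eqref{eq:two}. The conditional mean of $(\sigma_k-\sigma_{k+1})\chi$ is therefore
\[
4(1-X)X^+\bigl[f_{k+1}(U_{k-1}+p_k-p_{k+1})-f_{k+1}(U_{k-1}-p_k+p_{k+1})\bigr].
\]
This is nonnegative because $p_k\ge p_{k+1}$ and $f_{k+1}$ is nondecreasing. Hence $\psi_1\ge\dots\ge\psi_M$.

\paragraph{Conclusion.}
By \eqref{eq:corr} and monotonicity, $\E[\sigma_m\sigma_{m'}]=-\psi_{\min\{m,m'\}}\le-\psi_m$ for all $m\ne m'$. Thus
\[
\E\sum_{m\ne m'}x_{mm'}\sigma_m\sigma_{m'}\le-\sum_mp_m\psi_m=-\E[\chi U_M]=-\E\Bigl|\sum_mp_m\sigma_m\Bigr|.
\]
Some realization of $\sigma$ satisfies the required inequality. \qed

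\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\paragraph{Achievability.}
Apply Lemma~\ref{lem:experts}, using Lemma~\ref{lem:threshold} for thresholds and Lemma~\ref{lem:partition} for unrestricted queries. In both cases $|\cE|\le2M^2$. Let
\[
n_t(m)=\min_{m'\ne m}\#\{\tau<t:q_\tau(m)\ne q_\tau(m')\}.
\]
The largest score among the experts $(m,m')$ with a given $m$ is $\Lambda_t(m)+2C(gt-n_t(m))$. Changing measure from $\Q$ to $\Prob_m$ gives
\begin{equation}\label{eq:moment}
\E_m\exp\bigl[2C(gt-n_t(m))\bigr]\le e^{c\sqrt t}.
\end{equation}
For thresholds, the pair experts also give
\begin{equation}\label{eq:bhatt}
\E_m\,e^{(\Lambda_t(m')-\Lambda_t(m))/2}=\E_\Q\,e^{(\Lambda_t(m)+\Lambda_t(m'))/2}\le e^{-Ct/2+c\sqrt t}\qquad(m\ne m').
\end{equation}
Both bounds hold for every $M\ge2$.

All agents ask the same query, so $H_t(m;s)=W(s)n_t(m)$. Markov's inequality and \eqref{eq:moment} prove (a). Now choose $s$ with $W(s)=W$, and $\gamma=2gCW/(2C+W)$. Then $2C(g-\gamma/W)=\gamma$, and \eqref{eq:min} gives the lower bound in (c).

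\paragraph{Converse.}
For thresholds, let $m$ be uniform on $\{2,4,\dots,2K\}$ and let $m'=m\pm1$ with equal probabilities. These are $2K$ different adjacent pairs, and a threshold separates at most one of them. Lemma~\ref{lem:converse} applies with $g_0=\frac12$ and $g_1=\frac1{2K}$.

For unrestricted queries, let $\nu$ be uniform on all ordered pairs of distinct hypotheses. A query separates at most $M^2/4$ unordered pairs. The lemma applies with $g_0=1$ and $g_1=\frac M{2(M-1)}$.

In both cases $g_0=g$ and $g_0-g_1=\frac{K-1}{2K}$. Inequality \eqref{eq:conv1} gives (b), and \eqref{eq:conv2} gives the upper bound in (c). \qed

\subsection{Proof of Corollary~\ref{cor:gap}}

The bound on $\Ec$ is Theorem~\ref{thm:tradeoff}(c) with $W=C$. For the true exponent, unroll the pooling recursion as in \citet[Appendix~A.3]{tsi26}. Since $v_j=1/N$, every path satisfies
\[
\left|\log\frac{\mu_{i,t}(m')}{\mu_{i,t}(m)}-\log\frac{\pi_0(m')}{\pi_0(m)}-\frac{\Lambda_t(m')-\Lambda_t(m)}N\right|\le\Delta_i.
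\]
An error under $m$ therefore implies $\Lambda_t(m')-\Lambda_t(m)\ge-c'$ for some $m'\ne m$, where $c'$ does not depend on $t$. By \eqref{eq:bhatt} and Markov's inequality, this has probability at most $Me^{c'/2-Ct/2+c\sqrt t}$. \qed

\subsection{Proof of Theorem~\ref{thm:halfspace}}

\paragraph{The policy.}
Let $\lambda$ attain the maximum in \eqref{eq:delta}, and omit the directions with $\lambda_k=0$. Put
\[
\beta=\frac{2C}{2C+\delta W},\qquad\gamma=\frac{\delta\beta W}2=C(1-\beta)=\frac{\delta CW}{2C+\delta W},\qquad t_k=\lceil\lambda_k\beta t\rceil.
\]
The function $\phi_k(m)=\langle w_k,m\rangle$ takes at least two values on the grid. The library contains all ordered thresholds on those values. By \eqref{eq:delta}, for $m\ne m'$,
\begin{equation}\label{eq:distance}
\sum_{k:\,\phi_k(m)\ne\phi_k(m')}t_k\ge\delta\beta t.
\end{equation}
For horizon $t$, proceed as follows.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
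\item For each $k$ in turn, run a fresh copy of the threshold policy on the values of $\phi_k$ for $t_k$ rounds. Each copy uses only its own responses.
\item Spend $D$ rounds on arbitrary queries. Every agent then computes the same maximum-likelihood estimate $\widetilde m$ from the responses of Step~1, with a fixed tie-breaking rule.
\item For each $k$, consider the at most two thresholds adjacent to the value $\phi_k(\widetilde m)$. All agents ask each of them until its number of rounds, including those in copy $k$, is at least $\lceil t_k/2\rceil$.
\end{enumerate}
The procedure is cut off after $t$ rounds. Unused rounds are filled with arbitrary queries.

\paragraph{Its lower tail.}
Fix the target $m$, and choose $s$ with $W(s)=W$. Suppose that $\widetilde m=m$ and Step~3 finishes in time. If $\phi_k(m')\ne\phi_k(m)$, one of the thresholds adjacent to $\phi_k(m)$ separates $m$ from $m'$. By \eqref{eq:distance}, $H_t(m;s)\ge W\delta\beta t/2=\gamma t$. It remains to bound the probabilities of the two ways to fail.

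The copies in Step~1 are independent under $\Prob_m$. The mean square root of the likelihood ratio of $m'$ to $m$ is therefore a product over the copies. A copy with $\phi_k(m)=\phi_k(m')$ contributes $1$, and the others are bounded by \eqref{eq:bhatt}. Using \eqref{eq:distance} and $C\ge W$,
\[
\Prob_m(\widetilde m\ne m)\le S^de^{-C\delta\beta t/2+O(\sqrt t)}\le e^{-\gamma t+O(\sqrt t)}.
\]

Next let $n^{(k)}$ be the smallest number of rounds that copy $k$ gives to a threshold adjacent to $\phi_k(m)$. This is the count in \eqref{eq:moment} for that copy, because the hardest competitor is an adjacent value. The deficits $\Gamma_k=\max\{t_k-2n^{(k)},0\}$ are independent, and \eqref{eq:moment} with $g=\frac12$ gives $\E_me^{C\Gamma_k}\le1+e^{O(\sqrt t)}$.

If $\widetilde m=m$, Step~3 needs at most $\sum_k(\Gamma_k+1)$ rounds. Step~1 takes at most $\beta t+L$ rounds. Running out of time therefore requires
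\[
\sum_k\Gamma_k>(1-\beta)t-2L-D.
\]
By independence and Markov's inequality, this has probability at most $e^{-C(1-\beta)t+O(\sqrt t)}=e^{-\gamma t+O(\sqrt t)}$. Thus $\kappa_s(\gamma)\ge\gamma$, and \eqref{eq:min} proves the lower bound.

\paragraph{Converse.}
We now consider all $L$ directions again. Choose one nonzero lattice vector for each indicator pattern in \eqref{eq:delta}. By the minimax theorem, there is a distribution $\nu_0$ on these vectors such that
\[
\nu_0\bigl(\langle w_k,u\rangle\ne0\bigr)\le\delta\qquad\text{for every }k.
\]
Let $R$ be the largest sup-norm of the chosen vectors, and assume $S-2R>2dR+1$. Draw $m$ uniformly from $\{R+1,\dots,S-R\}^d$. Independently draw $u\sim\nu_0$ and a fair sign, and put $m'=m\pm u$.

A half-space with normal $w_k$ separates $m$ from at most one of $m+u$ and $m-u$. It separates $m$ from neither if $\langle w_k,u\rangle=0$. So the first hypothesis of Lemma~\ref{lem:converse} holds with $g_0=\delta/2$.

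Separation by the half-space with offset $\vartheta$ also requires $|\langle w_k,m\rangle-\vartheta|\le dR\|w_k\|_\infty$. Fix all coordinates of $m$ except one on which $w_k$ has its largest absolute value. At most $2dR+1$ values of that coordinate satisfy the inequality. The second hypothesis therefore holds with
\[
g_1=g_0\,\frac{2dR+1}{S-2R}<g_0.
\]
Finally, \eqref{eq:conv2} gives
\[
\Ec\le\frac{g_0CW}{C+(g_0-g_1)W}\le\frac{g_0CW}{C+g_0W}+g_1C=\frac{\delta CW}{2C+\delta W}+O(C/S).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:nine}}

\paragraph{The inequality.}
The bound $\Ec\le E$ is part of \eqref{eq:min}. Note that $E$ is finite, since the likelihood ratio of any two hypotheses is at most $\exp(t\sum_jb_j)$. Fix $m\ne m'$. Let $I_t=\Info_t(m,m';N/2)$ and $\mathsf R_t=e^{\Lambda_t(m)-\Lambda_t(m')}$.

Put $y_j=e^{\J_j(1/2)}=1/\bigl(2\sqrt{\eps_j(1-\eps_j)}\bigr)$. A separating query by agent $j$ multiplies $e^{I_t}$ by $y_j$. Under $\Prob_{m'}$, it multiplies $\mathsf R_t^{3/2}$ by a factor with conditional mean
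\[
\frac{(1-\eps_j)^2+\eps_j^2}{\sqrt{\eps_j(1-\eps_j)}}=\frac{2y_j^2-1}{y_j}\le y_j^3.
\]
The inequality is $(y_j^2-1)^2\ge0$. Other queries change neither quantity. Hence $\mathsf R_t^{3/2}e^{-3I_t}$ is a supermartingale under $\Prob_{m'}$, with mean at most $1$.

Let $P_t$ be the largest error probability over all targets, and let $G=\{I_t<\gamma t,\ \widehat m_{i,t}=m\}$. Then $\Prob_{m'}(G)\le P_t$. H\"older's inequality gives
\[
\Prob_m(G)=\E_{m'}[\mathsf R_t\1_G]\le\bigl(\E_{m'}[\mathsf R_t^{3/2}\1_G]\bigr)^{2/3}\,\Prob_{m'}(G)^{1/3}\le e^{2\gamma t}P_t^{1/3}.
\]
Thus $\Prob_m(I_t<\gamma t)\le P_t+e^{2\gamma t}P_t^{1/3}$. Take $\gamma=E/9$ and a union bound over $m'$. This gives $\kappa_{N/2}(E/9)\ge E/3-2E/9=E/9$, and \eqref{eq:min} yields $\Ec\ge E/9$.

\paragraph{Sharpness.}
Take $N=1$, $M=2$, a uniform prior and $\eps_1=\frac12-\eta$ with $0<\eta<\frac14$. The library has one separating query and one constant query. For horizon $t$, ask the separating query $n=\lceil t/10\rceil$ times. If either response has frequency at least $\frac12+2\eta$, switch to the constant query for the remaining rounds. Otherwise keep asking the separating query.

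Write $\kl$ for the binary relative entropy, and put
\[
d_1=\kl(\tfrac12+2\eta\,\|\,\tfrac12+\eta),\qquad d_2=\kl(\tfrac12+2\eta\,\|\,\tfrac12-\eta).
\]
An error after a switch requires the wrong response to have frequency at least $\frac12+2\eta$. An error without a switch requires at least half of $t$ responses to be wrong. By Chernoff's bound, the error probability is at most $e^{-nd_2}+e^{-Ct}$. Hence $E\ge\min\{d_2/10,\,C\}$.

By the binomial large-deviation lower bound, a switch has probability at least $e^{-nd_1-o(t)}$. After a switch, $H_t(m;s)\le nC$ for every $s$. Inequality \eqref{eq:dichotomy} with $h=nC$ gives $\Ec\le\max\{d_1,C\}/10$.

As $\eta\to0$, we have $C\sim2\eta^2$, $d_1\sim2\eta^2$ and $d_2\sim18\eta^2$. The ratio of the lower bound on $E$ to the upper bound on $\Ec$ therefore tends to $9$. \qed

\end{document}
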